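# Signature Kernels of Long Noisy Time Series in Time $n^{3/2}$ via Banded Neumann Series Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature kernel of two time series with $n$ increments is usually computed by sweeping an $n\times n$ grid of tiles. This takes quadratic time, and when the increments do not shrink with $n$, the known error bounds grow at least exponentially. We show that both obstacles disappear under a random perturbation of the data. For arbitrary bounded increments in dimension $d\ge2$, perturbed by Gaussian noise of any fixed size, the normalised untruncated kernel can be computed to accuracy $\varepsilon$ with $n^{3/2}$ bit operations and $n^{1/2}$ bits of working memory, up to powers of $\log(n/\varepsilon)$. For series with a trend, such as time-augmented series, the same holds at a random scale, with only polylogarithmic dependence on the noise level. In that regime the exponent $3/2$ is optimal under the Strong Exponential Time Hypothesis. The central step is a theorem about signatures themselves: after a tiny perturbation, the norm of the signature is multiplicative under concatenation up to a quasi-polynomial factor.

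## 1 Introduction

The signature kernel [2, 3] compares two time series through the inner product of their iterated integrals. It solves a Goursat PDE whose coefficient is constant on each tile of an $n\times n$ grid. Tamayo-Rios, Schell and Alaifari [1] solve this PDE by propagating truncated power series from tile to tile. Their method needs only linear memory, and they report good accuracy at low truncation order, even for very rough data.

Their work leaves two questions about long series. First, why should a low order and a short floating-point format suffice? Signatures of subpaths can be exponentially large and can cancel, so an error made on one tile may be amplified exponentially. Second, is it necessary to visit all $n^2$ tiles and to store an entire front of them?

We answer both questions by smoothed analysis [8], in which an adversary chooses the data and a small amount of noise is then added. The answers are linked. Once cancellation is excluded, most tiles can be shown to be irrelevant, because the two partial signatures that meet there are concentrated on different tensor levels.

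The contributions are as follows.

1. **No cancellation.** For a perturbed path in dimension $d\ge2$, the logarithm of the signature norm is additive under concatenation up to $O(\log^2 n)$ (Theorem 2.3). The defect can be of order $n$ without noise, and in dimension one even with noise.
2. **A stable banded solver.** We restrict the tilewise Neumann expansion to a data-dependent band whose width follows the binary digits of the column index. Polylogarithmic order and precision suffice (Propositions 2.7 and 2.8).
3. **Subquadratic time and sublinear memory.** The resulting algorithm uses time $\tilde O(n^{3/2})$ and memory $\tilde O(n^{1/2})$ (Theorem 3.1). The total variation may be of order $n$, and the two series may depend on each other arbitrarily.
4. **Optimality.** For series with a trend and very small noise, time $n^{3/2-c}$ is impossible under the Strong Exponential Time Hypothesis, SETH (Theorem 3.3).

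Section 2 develops the method, and Section 3 states its guarantees. Appendix A contains the proofs.

### 1.1 Related Work

Király and Oberhauser [2] computed truncated signature kernels by dynamic programming, and Salvi et al. [3] found the PDE for the untruncated kernel. Power series solvers are due to [1] and, independently, to Cass, Piatti and Pei [4]. These solvers visit every tile, as do optimised implementations such as [5]. The error bounds in [1, 4] contain a product of about $2n$ Bessel functions, which is at least exponential in $n$ for increments of unit size. We use the tile recursion of these two papers.

Log-PDE methods [6] coarsen the grid, but their analysis requires small variation on each coarse interval, and their constants depend on the variation of the whole path. Random features [7] take time linear in $n$ for a fixed truncation level, at Monte Carlo accuracy. For the series considered here, the relevant tensor levels are of order $n$. We know of no earlier subquadratic algorithm with an accuracy guarantee in this regime.

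Several of our ideas have precedents in other settings.

- Bands go back to Sakoe and Chiba [9] in dynamic time warping. Here the weights have signs, so deleting alignments can destroy cancellations and enlarge the result.
- Inserting a word to prevent cancellation in a product resembles the lemma of Abels, Margulis and Soifer [10].
- Reducing small-value estimates for analytic functions to one variable is standard; see [16].
- Our concentration bound for tensor levels adapts the disorder-rounding idea of Aizenman and Wehr [11]. Our off-band estimate is an exponential conjugation in the manner of Combes and Thomas [12].
- The lower bound starts from Orthogonal Vectors [14], as do those for other sequence similarities [15].

## 2 Signature Kernels via Banded Local Neumann Series

Throughout, $n\ge2$, and $C,c>0$ denote absolute constants that may change from line to line.

### 2.1 The Signature Kernel

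For a tensor series $A=\sum_m A_m$ with $A_m\in(\mathbb R^d)^{\otimes m}$, put $\|A\|^2=\sum_m\|A_m\|^2$ and $\|A\|_1=\sum_m\|A_m\|$, using Euclidean norms on each level. Words in the letters $1,\dots,d$ form an orthonormal basis. The norm $\|\cdot\|_1$ is submultiplicative, and
$$\|AB\|\le\min\{\|A\|_1\|B\|,\ \|A\|\,\|B\|_1\}.\tag{1}$$

Let $x=(x_0,\dots,x_n)$ and $y=(y_0,\dots,y_n)$ be series in $\mathbb R^d$, with increments $v_i$ and $w_j$. We identify them with their piecewise linear interpolants on $[0,n]$. The signature and the length of $x$ on $[i,j]$ are
$$X_{i,j}=e^{v_{i+1}}\cdots e^{v_j},\qquad L_{i,j}=\sum_{i<r\le j}|v_r| .$$
Write $X_i=X_{0,i}$, and define $Y_{i,j}$ and $Y_j$ in the same way. The *signature kernel* is $K(x,y)=\langle X_n,Y_n\rangle$. A number $\hat K$ is *$\varepsilon$-accurate* if
$$|\hat K-K(x,y)|\le\varepsilon\sqrt{K(x,x)K(y,y)}.$$
This means relative error $\varepsilon$ for a self-kernel, and additive error $\varepsilon$ for the normalised kernel.

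Let $\mathsf D_t$ multiply level $m$ by $e^{tm}$. This corresponds to scaling the path by $e^t$. Our main object is
$$\varphi_{i,j}(t)=\log\|\mathsf D_tX_{i,j}\| ,$$
also written $\varphi_I(t)$ for $I=(i,j]$. It is nonnegative, nondecreasing and convex in $t$. Moreover,
$$\varphi_{i,j}(t)\le e^tL_{i,j},\qquad \varphi_{i,j}(0)\ge\tfrac12|x_j-x_i|-1,\qquad \|X_{i,j}\|_1\le4\sqrt{1+L_{i,j}}\;\|X_{i,j}\|.\tag{2}$$

To see this, note that level $m$ has norm at most $L_{i,j}^m/m!$, and that its symmetric part has norm $|x_j-x_i|^m/m!$. The first bound is immediate. The second follows by Cauchy–Schwarz against the sequence $2^{-m}$. For the third, apply Cauchy–Schwarz to the levels up to $\lceil2eL_{i,j}\rceil$; the remaining levels contribute at most $1\le\|X_{i,j}\|$.

**Definition 2.1.** Let $d\ge2$ and $0<\sigma\le d^{-1/2}$. The series $x$ is *$\sigma$-smoothed* if $v_i=a_i+\sigma g_i$, where the $a_i$ are deterministic with $|a_i|\le1$, and the $g_i$ are independent standard Gaussian vectors. It has *trend* $\tau\in(0,1]$ if $|a_{i+1}+\dots+a_j|\ge\tau(j-i)-1$ for all $i<j$.

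For example, a time channel with step $\tau$ gives trend $\tau$, whatever the other channels do.

### 2.2 Signatures of Noisy Paths Do Not Cancel

Consider $n/2$ steps $e_1$ followed by $n/2$ steps $-e_1$. Each half has a signature of norm $e^{n/2-O(\log n)}$, yet the product of the two signatures is $1$. In dimension one, the exponential cancellation survives the addition of noise. With two letters available, it can always be broken by inserting a short word.

**Lemma 2.2.** If $\|A\|_1$ and $\|B\|$ are finite and $k\ge1$, then
$$\sum_{\omega\in\{1,2\}^k}\|A\omega B\|^2\ \ge\ \big(2^k\|A\|^2-\|A\|_1^2\big)\|B\|^2 .$$

By (2), words of logarithmic length suffice when $A$ is a signature. Such a word is a mixed derivative with respect to $k$ consecutive increments, so noise in these increments can take its place.

**Theorem 2.3 (No cancellation).** Let $x$ be $\sigma$-smoothed, $|t|\le3$, $0\le i\le j\le l\le n$ and $0<p\le\frac12$. With probability at least $1-p$,
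$$|\varphi_{i,l}(t)-\varphi_{i,j}(t)-\varphi_{j,l}(t)|\le C\log^2\frac n{\sigma p}.$$

### 2.3 Tensor Levels as a Clock

Give each level of $X_i$ a weight proportional to its squared norm. Then $\varphi_{0,i}'(0)$ is the mean level, and $\varphi_{0,i}''(0)$ is twice the variance. We need the mean to advance steadily and the variance to stay small. The next definition expresses this through finite differences.

**Definition 2.4.** Let $\Gamma\ge1$, $0\le\theta\le n^{-1/2}$ and $W\ge\sqrt n$. The series $x$ is *$(\Gamma,\theta,W)$-regular* if all $|v_i|\le\Gamma$ and, for all $i\le j\le l$:

- **(R1)** $|\varphi_{i,l}(t)-\varphi_{i,j}(t)-\varphi_{j,l}(t)|\le\Gamma$ for $t\in\{0,\pm\theta,\pm2\theta\}$;
- **(R2)** $\kappa_{i,j}:=\varphi_{i,j}(2\theta)+\varphi_{i,j}(-2\theta)-2\varphi_{i,j}(0)\le\Gamma$;
- **(R3)** $\varphi_{i,j}(\theta)-\varphi_{i,j}(0)\ge(j-i)/W-\Gamma$.

**Proposition 2.5.** Let $x$ be $\sigma$-smoothed, $0<p\le\frac12$ and $\Lambda=\log(n/(\sigma p))$. Each of the following holds with probability at least $1-p$.

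(a) The series $x$ is $(C\Lambda^2,\,0,\,n)$-regular.

(b) The series $x$ is $(C\Lambda^6,\ \sigma/\sqrt n,\ C\Lambda^5\sigma^{-3}\sqrt n)$-regular.

(c) Suppose that $x$ has trend $\tau$, and that $\vartheta$ is independent of $x$ and uniform on $[0,\delta]$, with $0<\delta\le1$. Then $e^\vartheta x$ is $\big(C\Lambda^2,\ \sqrt{p\delta/n},\ C\Lambda\tau^{-1}\sqrt{n/(p\delta)}\big)$-regular.

**Definition 2.6.** Fix $\theta\in[0,1]$. Suppose that all $|v_i|\le\Gamma$ and that (R1) holds for $t\in\{0,\pm\theta\}$. A *$(\Gamma,W)$-clock* for $x$ is a function $\alpha:\{0,\dots,n\}\to\mathbb R$ with $\alpha(0)=0$ such that, for all $i\le j$,
$$|\varphi_{0,i}(\pm\theta)-\varphi_{0,i}(0)\mp\alpha(i)|\le\Gamma,\qquad \alpha(j)-\alpha(i)\ge(j-i)/W-\Gamma.\tag{3}$$
When we say that $x$ has a clock, the two suppositions are included.

### 2.4 Local Neumann Series on a Sawtooth Band

For $v\in\mathbb R^d$, define the Volterra operator
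$$(T(v)f)(s)=\int_0^sf(u)\langle v,y'(u)\rangle\,du .$$
The Goursat solution passes from column $i-1$ to column $i$ by the operator $e^{T(v_i)}$. In particular,
$$K(x,y)=\big(e^{T(v_n)}\cdots e^{T(v_1)}1\big)(n).$$
We store a function $f$ through its coefficients $f[j,m]$, defined by $f(s)=\sum_mf[j,m](s-j+1)^m$ on $(j-1,j]$.

Put $\rho_{ij}=\langle v_i,w_j\rangle$. The coefficients $c^j_{r,m}$ of $T(v_i)^rf/r!$ obey the tile recursion of [1, 4]. It starts from $c^j_{0,m}=f[j,m]$ and reads
$$c^j_{r,0}=\sum_{m\ge0}c^{j-1}_{r,m},\qquad c^j_{r,m}=\frac{\rho_{ij}}{rm}\,c^j_{r-1,m-1}\qquad(r,m\ge1),\tag{4}$$
with $c^0_{r,m}=0$.

Let $\alpha$ and $\beta$ be clocks for $x$ and $y$, and put $\Delta(i,j)=\alpha(i)-\beta(j)$. Let $b(i)$ be one plus the number of ones in the binary expansion of $i$. For an order $N$, the *sawtooth band* is
$$\mathcal B_i=\{(j,m):\ |\Delta(i,j)|\le Nb(i),\ \ m\le Nb(i)\}.$$
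Let $\Pi_i$ set all coefficients outside $\mathcal B_i$ to zero. The scheme is
$$f_0=\Pi_01,\qquad f_i=\Pi_i\sum_{r=0}^N\frac{T(v_i)^r}{r!}f_{i-1},\qquad \hat K=\sum_mf_n[n,m].\tag{5}$$
In column $i$, we run (4) only on the smallest interval of rows $j$ that contains the rows of $\mathcal B_{i-1}\cup\mathcal B_i$.

The varying width is what makes the error analysis work. With a constant width, each of the $n$ cut-offs could amplify the errors caused by earlier ones. With the sawtooth, amplification compounds only over $\log_2n$ scales.

**Proposition 2.7.** Let $0<\varepsilon\le\frac12$. Suppose that $x$ and $y$ have $(\Gamma,W)$-clocks for the same $\theta$, where $W\ge1$ and $\Gamma\ge\log(n/\varepsilon)$. Run (5) with $N=\lceil C\Gamma\log n\rceil$, in floating-point arithmetic with $\lceil CN\Gamma\rceil$ bits. Then $\hat K$ is $\varepsilon$-accurate, and each column involves $O(WN\log n)$ tiles.

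The clocks are defined through self-kernels, which are among the quantities we want to compute. A recursion over dyadic blocks removes this circularity.

**Proposition 2.8.** There is a deterministic algorithm that, given $\Gamma,\theta,W,\varepsilon$ and two $(\Gamma,\theta,W)$-regular series, returns an $\varepsilon$-accurate value. It uses $dnW$ bit operations and $W$ bits of working memory, each up to a fixed power of $\Gamma+\log(n/\varepsilon)$.

Here and below, the input is read-only, allows random access, and is supplied to the polylogarithmic precision that the algorithm uses.

## 3 Accuracy, Runtime and Memory Usage

Apply Proposition 2.5 to each series with $p/2$ in place of $p$, and then apply Proposition 2.8. This gives the main theorem. The notation $\tilde O$ hides a fixed power of $\log(n/(\sigma p\varepsilon))$.

**Theorem 3.1.** Let $x$ and $y$ be $\sigma$-smoothed series with an arbitrary joint law, and let $0<p,\varepsilon\le\frac12$. In each of the following cases, a deterministic algorithm that is given the parameters returns an $\varepsilon$-accurate value with probability at least $1-p$.

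| | Additional assumption | Value computed | Bit operations | Bits of memory |
|---|---|---|---|---|
| (a) | none | $K(x,y)$ | $\tilde O(dn^2)$ | $\tilde O(n)$ |
| (b) | none | $K(x,y)$ | $\tilde O(d\sigma^{-3}n^{3/2})$ | $\tilde O(\sigma^{-3}n^{1/2})$ |
| (c) | both have trend $\tau$ | $K(e^\vartheta x,e^\vartheta y)$ | $\tilde O\big(dn^{3/2}/(\tau\sqrt{p\delta})\big)$ | $\tilde O\big(n^{1/2}/(\tau\sqrt{p\delta})\big)$ |

In (c), $\vartheta$ is independent of $(x,y)$ and uniform on $[0,\delta]$, with $0<\delta\le1$. In every case the polynomial degrees and the number of bits per coefficient are $\tilde O(1)$.

The costs in (a) and (c) depend only polylogarithmically on $1/\sigma$. An algorithm can therefore add the noise itself, at a size such as $n^{-100}$. Part (c) then becomes a backward error guarantee for *every* pair of series with a trend and increments of norm at most one. The value returned is accurate for data that differ from the input by this noise and by a common rescaling of, say, at most one percent.

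**Remark 3.2 (Rough data).** A Gaussian vector of increments with covariance at least $\sigma^2I$ has the law of $a+\sigma g$ with $a$ independent of $g$, so we may condition on $a$. Fractional Gaussian noise with Hurst index $H$ has spectral density at least $c_H(1-\cos\omega)$. Hence fractional Brownian motion sampled at the times $i/n$ admits $\sigma^2=c_H'n^{-2-2H}$. For fixed $H$ and $d$, we also have $\max_i|a_i|\le1$ with probability tending to one. Part (a) thus covers every $H\in(0,1)$, including the very small indices tested in [1].

The exponent in part (c) cannot be improved.

**Theorem 3.3.** Assume SETH for randomised algorithms, and let $c>0$. Consider case (c) of Theorem 3.1 with $\delta=1$, and with $d$, $1/\tau$, $\log(1/\sigma)$ and $\log(1/\varepsilon)$ all at most $\log^6n$. No randomised algorithm running in time $O(n^{3/2-c})$ returns an $\varepsilon$-accurate value with probability at least $2/3$ on all such instances.

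Theorem 3.1 solves these instances in time $n^{3/2}(\log n)^{O(1)}$.

## 4 Conclusion

A small perturbation makes the norm of the signature almost multiplicative. As a consequence, a tilewise power series solver needs only polylogarithmic order and precision, even on long and rough series. Together with concentration of the tensor levels, this confines the computation to a band of width about $\sqrt n$. For series with a trend and very small noise, the resulting running time is optimal under SETH, up to a factor $n^{o(1)}$.

Two questions remain. Can $\log^2$ be replaced by $\log$ in Theorem 2.3, for fixed $\sigma$? And does noise of constant size, which Theorem 3.3 does not cover, permit nearly linear time?

## A Mathematical Proofs

### A.1 Proof of Lemma 2.2

Expand the left side as the sum of $\langle A_m\omega B_q,A_{m'}\omega B_{q'}\rangle$ over $\omega$ and over $m+q=m'+q'$. The terms with $m=m'$ add up to $2^k\|A\|^2\|B\|^2$.

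Now let $m'=m+h$ with $h\ge1$. Write $A_{m'}=\sum_zA^zz$ and $B_q=\sum_{z'}z'B^{z'}$, where $z$ and $z'$ run over the words of length $h$. Then
$$\sum_\omega\langle A_m\omega B_q,A_{m'}\omega B_{q'}\rangle=\sum_{(\omega,z,z'):\ \omega z'=z\omega}\langle A_m,A^z\rangle\,\langle B^{z'},B_{q'}\rangle .$$

The equation $\omega z'=z\omega$ implies $\omega z'^r=z^r\omega$ for all $r$. So $\omega$ is a prefix of a power of $z$ and a suffix of a power of $z'$. Hence each of $z$ and $z'$ determines the whole triple. By Cauchy–Schwarz, the sum has absolute value at most $\|A_m\|\|A_{m'}\|\|B_q\|\|B_{q'}\|$. The case $m'<m$ is symmetric.

For fixed $m$ and $m'$, the sum of $\|B_q\|\|B_{q'}\|$ over $q$ is at most $\|B\|^2$. So all terms with $m\neq m'$ together contribute at most $\|A\|_1^2\|B\|^2$ in absolute value. ∎

### A.2 Proof of Theorem 2.3

We use Cartan's estimate [13, Lecture 11] in the following form.

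> Let $h$ be entire, with $h(0)\ne0$ and $|h(\zeta)|\le e^M|h(0)|$ for $|\zeta|\le4e$. Let $0<\eta\le\frac12$. Then $|h(\zeta)|\ge\eta^{CM}|h(0)|$ for all $|\zeta|\le2$ outside a union of discs whose radii sum to at most $\eta$.

We give the proof for $t=0$. Scaling the increments by $e^t$ changes only the constants. Put $\Lambda=\log(n/(\sigma p))$.

For an interval $I$, the function $\sum_{r\in I}\sigma|g_r|$ has mean at most $|I|$ and Lipschitz constant at most $\sqrt{|I|}$. Gaussian concentration gives
$$\mathbb P\big(L_I>3|I|+u\big)\le e^{-u}\qquad(u\ge0).\tag{6}$$
Thus $L_{i,j}\le L_*:=C(n+\Lambda)$, except with probability $p/8$. We work on this event. By (1) and (2),
$$\varphi_{i,l}(0)\le\varphi_{i,j}(0)+\varphi_{j,l}(0)+C\Lambda .$$

For the reverse inequality, set $k=\lceil\log_2(32(1+L_*))\rceil\le C\Lambda$. If $l-j<k$, then $X_{i,j}=X_{i,l}X_{j,l}^{-1}$ gives $\|X_{i,j}\|\|X_{j,l}\|\le e^{2L_{j,l}}\|X_{i,l}\|$, and (6) finishes the proof.

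Otherwise, condition on all increments except $Z=(v_{j+1},\dots,v_{j+k})$. Put $A=X_{i,j}$ and $B=X_{j+k,l}$.

*Step 1: a complex point where the product is large.* By (2), $\|A\|_1^2\le2^{k-1}\|A\|^2$. Lemma 2.2 therefore gives a word $\omega$ of length $k$ with $\|A\omega B\|\ge\frac12\|A\|\|B\|$. Extend the inner product bilinearly, and define the entire function
$$F(z)=\frac{\langle Ae^{z_1}\cdots e^{z_k}B,\ A\omega B\rangle}{\|A\|\,\|B\|\,\|A\omega B\|},\qquad z\in(\mathbb C^d)^k .$$
By (1) and (2),
$$|F(z)|\le\exp\Big(C\Lambda+\sum_r|z_r|\Big).\tag{7}$$
The Taylor coefficient of $z_{1,\omega_1}\cdots z_{k,\omega_k}$ in $F$ is at least $\frac12$. Cauchy's estimate in these $k$ variables gives a point $z^*$ with all $|z_r^*|\le1$ and $|F(z^*)|\ge\frac12$.

*Step 2: a real point.* Apply Cartan's estimate with $\eta=\frac12$ to $h(\zeta)=F(\operatorname{Re}z^*+(\mathrm i+\zeta)\operatorname{Im}z^*)$. By (7) we may take $M=C\Lambda$. The exceptional discs cannot cover the segment on which $\mathrm i+\zeta\in[-1,1]$. So there is a real point $z^\circ$ with all $|z^\circ_r|\le2$ and $|F(z^\circ)|\ge e^{-C\Lambda}$.

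*Step 3: a random point.* Choose $\eta$ by $\sqrt\eta=cp\sigma/\sqrt k$, so that $\log(1/\eta)\le C\Lambda$. Let $U$ be uniform on $[0,\sqrt\eta]$ and independent of $Z$, and put
$$Z'=z^\circ+(1+U)(Z-z^\circ).$$
By (6), $\sum_r|Z_r|\le C\Lambda$ except with probability $p/8$. For such $Z$, apply Cartan's estimate to $h(\zeta)=F(z^\circ+\zeta(Z-z^\circ))$, again with $M=C\Lambda$. It gives $|F(Z')|\ge e^{-C\Lambda^2}$, except with probability $2\sqrt\eta\le p/8$ over $U$.

The vector $Z-z^\circ$ is Gaussian in $\mathbb R^{dk}$, with covariance $\sigma^2I$ and mean of norm at most $3\sqrt k$. For fixed $U$, its dilation by $1+U$ has relative entropy at most
$$CU^2(dk+k/\sigma^2)\le CU^2k/\sigma^2$$
with respect to it. By Pinsker's inequality, the laws of $Z$ and $Z'$ are within $p/8$ in total variation when $c$ is small. Hence $|F(Z)|\ge e^{-C\Lambda^2}$ except with probability $3p/8$.

Finally, $\|X_{i,l}\|\ge|F(Z)|\,\|A\|\|B\|$ and $\|X_{j,l}\|\le e^{\sum_r|Z_r|}\|B\|$. The failure probabilities add up to less than $p$. ∎

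### A.3 Proof of Proposition 2.5

In case (c), the notation refers to the series $e^\vartheta x$ unless stated otherwise, and we apply Theorem 2.3 conditionally on $\vartheta$.

By Theorem 2.3, (6) and a union bound, the following holds with probability at least $1-p/4$, for some $\Gamma_0=C\Lambda^2$: all increments have norm at most $\Gamma_0$, and (R1) holds with $\Gamma_0$. Call this event $\mathcal E$. This proves (a), since (R2) and (R3) are trivial for $\theta=0$ and $W=n$.

On $\mathcal E$ we can make two reductions. First, $\kappa$ is nonnegative and is additive up to $4\Gamma_0$. So $\kappa_{i,j}\le\kappa_{0,n}+8\Gamma_0$, and for (R2) it suffices to bound $\kappa_{0,n}$.

Second, suppose that for some $\gamma\in(0,1]$,
$$\varphi_{i,j}(0)\ge\gamma(j-i)\qquad\text{whenever } j-i\ge W_0.\tag{8}$$
Put $s=\log(2\Gamma_0/\gamma)$. By (2), $\varphi_{i,j}(-s)\le\gamma(j-i)/2$. For $j-i\ge W_0$, convexity then gives
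$$\varphi_{i,j}(\theta)-\varphi_{i,j}(0)\ge\frac\theta s\big(\varphi_{i,j}(0)-\varphi_{i,j}(-s)\big)\ge\frac{\theta\gamma}{2s}(j-i).$$
Since (R3) is trivial for $j-i\le W$, it holds for every $W\ge\max\{W_0,\,2s/(\theta\gamma)\}$.

**Growth in case (b).** Let $n_1=\lceil(20\Gamma_0/\sigma)^2\rceil$. The first coordinate of the displacement over $n_1$ steps is Gaussian with variance $n_1\sigma^2$. Whatever its mean, its absolute value is at least $10\Gamma_0$ with probability at least $0.6$. In that event the block has $\varphi(0)\ge4\Gamma_0$, by (2).

Cut $(i,j]$ into $q=\lfloor(j-i)/n_1\rfloor$ such blocks and a remainder. By Hoeffding's inequality, at least $q/2$ of the blocks have $\varphi(0)\ge4\Gamma_0$, except with probability $e^{-q/50}$. On $\mathcal E$ this implies
$$\varphi_{i,j}(0)\ge2q\Gamma_0-q\Gamma_0=q\Gamma_0 .$$
By a union bound, (8) holds on $\mathcal E$ outside an event of probability $p/4$, with $W_0=C\Lambda n_1$ and $\gamma=\Gamma_0/(2n_1)\ge c\sigma^2/\Lambda^2$. As $s\le C\Lambda$, this gives the stated $W$.

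**Concentration in case (b).** Let $H$ be a continuous function, of at most linear growth, of the increments $v=a+\sigma g$ in an interval $I$. Here $v,a,g\in\mathbb R^{d|I|}$. Differentiating the Gaussian density of $e^tv$ twice in $t$ gives
$$\frac{d^2}{dt^2}\,\mathbb E H(e^tv)=\mathbb E\big[H(e^tv)\,Q\big],$$
where
$$Q=\Big(|g|^2-d|I|+\frac{\langle a,g\rangle}\sigma\Big)^2-\frac{|a|^2}{\sigma^2}-\frac{3\langle a,g\rangle}\sigma-2|g|^2 .$$
Since $|a|^2\le|I|$ and $d\le\sigma^{-2}$, we have $\|Q\|_{L^2}\le C|I|/\sigma^2$. Recalling that $\theta^2=\sigma^2/n$, we obtain
$$\big|\mathbb E[H(e^{2\theta}v)+H(e^{-2\theta}v)-2H(v)]\big|\le\frac{C|I|}n\sup_{|t|\le2}\|H(e^tv)\|_{L^2}.\tag{9}$$

Bisect $(0,n]$ repeatedly to obtain a binary tree of depth $O(\Lambda)$ whose leaves are single steps. At a node $I$ with children $I'$ and $I''$, put $H_I=\varphi_I(0)-\varphi_{I'}(0)-\varphi_{I''}(0)$. At a leaf, put $H_I=\varphi_I(0)$. For $|t|\le2$ we have $\|H_I(e^tv)\|_{L^2}\le C\Lambda^2$. At internal nodes this follows by integrating the tail bound of Theorem 2.3, and at leaves it follows from (2).

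Now $\varphi_I(0)$ is the sum of $H_J$ over the subtree rooted at $I$. So (9) gives
$$\mathbb E\kappa_I\le C\Lambda^3|I|/n .$$

Call $I$ *heavy* if $\kappa_I>1$. Nodes of equal depth are disjoint, so they are heavy independently. By Markov's inequality, the expected number of heavy nodes at each depth is at most $C\Lambda^3$. By Chernoff's bound, the whole tree has at most $C\Lambda^4$ heavy nodes, except with probability $p/4$.

On $\mathcal E$, start from the root and apply $\kappa_I\le\kappa_{I'}+\kappa_{I''}+4\Gamma_0$ at every heavy internal node reached. The process stops at nodes with $\kappa_I\le1$, or at leaves, where $\kappa_I\le C\Gamma_0$. Hence $\kappa_{0,n}\le C\Lambda^4\Gamma_0\le C\Lambda^6$. This proves (b).

**Case (c).** If $\tau<n^{-1/2}$, then $W\ge n$ and (R3) is trivial. Otherwise take $W_0=C\Lambda/\tau^2\le C\Lambda\sqrt n/\tau$. For $j-i\ge W_0$, project the total noise on $(i,j]$ onto the direction of $a_{i+1}+\dots+a_j$. The projection exceeds $\tau(j-i)/2$ in absolute value with probability at most $2e^{-\tau^2(j-i)/8}$. By (2), a union bound and $e^\vartheta\ge1$, condition (8) holds with $\gamma=\tau/8$, except with probability $p/4$. Again $s\le C\Lambda$, which gives the stated $W$.

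For (R2), let $\varphi$ be the function $\varphi_{0,n}$ of the unscaled series, and let $L$ be the length of that series. By convexity, monotonicity and (2),
$$\int_0^\delta\big[\varphi(u+2\theta)+\varphi(u-2\theta)-2\varphi(u)\big]\,du\le4\theta^2\int_{-2}^3\varphi''\le4\theta^2\varphi'(3)\le4\theta^2\varphi(4)\le4e^4\theta^2L .$$
Since $\mathbb EL\le2n$, we get $\mathbb E\kappa_{0,n}\le C\theta^2n/\delta=Cp$. By Markov's inequality, $\kappa_{0,n}\le C$ except with probability $p/4$. ∎

### A.4 Proof of Proposition 2.7

We measure functions in column $i$ by the weighted norm
$$|f|_i=\sum_{j,m}\frac{|f[j,m]|}{\|X_i\|\,\|Y_j\|}.$$

*Step 1: the exact propagator is almost banded.* Define $\pi$ linearly on tensor series by $\pi(u_1\cdots u_r)=T(u_r)\cdots T(u_1)$, for vectors $u_1,\dots,u_r$. Writing out the iterated integrals gives
$$(\pi(G)f)(s)=G_0f(s)+\int_0^sf(u)\,\langle G,\ y'(u)\,Y_{u,s}\rangle\,du ,$$
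where $Y_{u,s}$ is the signature of $y$ on $[u,s]$.

Therefore the matrix entry of $\pi(G)$ from $(j,m)$ to $(j',m')$ vanishes, except in two cases, each indexed by an integer $r\ge0$.

- If $j'=j$ and $m'=m+r$, the entry is $\langle G,w_j^r\rangle\,m!/(m+r)!$.
- If $j'>j$ and $m'=r$, the entry is
$$\frac1{r!}\int_0^1u^m\big\langle G,\ w_je^{(1-u)w_j}\,Y_{j,j'}\,e^{-w_{j'}}w_{j'}^r\big\rangle\,du .$$

We now use the identity $\langle G,G'\rangle=\langle\mathsf D_tG,\mathsf D_{-t}G'\rangle$, together with (1) and the inequality $R^r/r!\le e^{eR-r}$ for $R=e\Gamma$. In both cases, for $|t|\le1$,
$$|\text{entry}|\le e^{C\Gamma-r}\,\|\mathsf D_tG\|\,\|\mathsf D_{-t}Y_{j,j'}\|.\tag{10}$$

The exact propagator from column $i$ to column $i'$ is $P_{i,i'}=\pi(X_{i,i'})$. By (R1) and (3),
$$\log\|\mathsf D_{\pm\theta}X_{i,i'}\|\le\log\frac{\|X_{i'}\|}{\|X_i\|}\pm\big(\alpha(i')-\alpha(i)\big)+3\Gamma ,$$
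and likewise for $y$ with $\beta$. Insert these bounds in (10), and choose the better sign in $t=\pm\theta$. Relative to the weighted norms, the entry of $P_{i,i'}$ is then at most
$$\exp\big(C\Gamma-r-|\Delta(i',j')-\Delta(i,j)|\big).$$

Suppose that $(j,m)\in\mathcal B_i$, $(j',m')\notin\mathcal B_{i'}$ and $b(i')>b(i)$. Then $r+|\Delta(i',j')-\Delta(i,j)|>N$. Summing over $j'$ and $r$, and using $n\le e^\Gamma$, we obtain the following two bounds, with $M=e^{C\Gamma}$ and $\eta_0=Me^{-N/2}$:
$$|P_{i,i'}f|_{i'}\le M|f|_i\qquad\text{for all } f,\tag{11}$$
$$|(1-\Pi_{i'})P_{i,i'}f|_{i'}\le\eta_0|f|_i\qquad\text{if } f=\Pi_if \text{ and } b(i')>b(i).\tag{12}$$

*Step 2: one column.* From now on, $f_i$ denotes the vector actually computed. We claim that, after enlarging the constant in $M$,
$$f_i=\Pi_i(P_{i-1,i}f_{i-1}+E)\qquad\text{with }|E|_i\le\eta_0|f_{i-1}|_{i-1}.\tag{13}$$

The omitted tail of the series is $\pi(G)f_{i-1}$, where $G=\sum_{r>N}v_i^r/r!$ and $\|G\|\le e^{C\Gamma-N}$. Apply (10) with $t=0$, condition (R1) for $y$, and the bound $\|X_{i-1}\|\le e^\Gamma\|X_i\|$. They show that the tail has norm at most $e^{C\Gamma-N}|f_{i-1}|_{i-1}$.

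For rounding, let $\epsilon_0$ bound both the unit roundoff and the absolute error in each $\rho_{ij}$. Unroll (4). An input coefficient $f_{i-1}[j,m]$ enters the output through at most $(N+1)n^{N+1}$ products. Each product has at most $N$ further factors, each of size at most $\Gamma^2$. In the standard floating-point model, each product also acquires at most $(nN)^C$ factors from $[1-\epsilon_0,1+\epsilon_0]$.

So this coefficient causes a total error of at most $\epsilon_0e^{CN\Gamma}|f_{i-1}[j,m]|$. The error lies in rows $j'\ge j$, where $\|Y_j\|\le e^\Gamma\|Y_{j'}\|$ by (R1). With $\lceil CN\Gamma\rceil$ bits, the weighted rounding error is therefore at most $e^{-N}|f_{i-1}|_{i-1}$. This proves (13). The floating-point exponents stay polynomially bounded in $n$ and $\Gamma$, so they need only $O(\Gamma)$ bits.

*Step 3: induction over scales.* Put $\eta_h=(4M)^h\eta_0$ and $h_*=\lceil\log_2n\rceil$. We choose the constant in $N$ so that $\eta_{h_*}\le\varepsilon/(4n)$.

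We claim the following for $0\le h\le h_*$. If $2^h$ divides $i$ and $i<i'\le\min(n,i+2^h)$, then
$$f_{i'}=\Pi_{i'}(P_{i,i'}f_i+E)\qquad\text{with }|E|_{i'}\le\eta_h|f_i|_i.\tag{14}$$

For $h=0$ this is (13). For $h\ge1$, let $\mu=i+2^{h-1}$. If $i'\le\mu$, the induction hypothesis applies directly. Otherwise, note that $b(\mu)=b(i)+1$. The induction hypothesis and (12) give
$$|f_\mu-P_{i,\mu}f_i|_\mu\le2\eta_{h-1}|f_i|_i ,$$
and so $|f_\mu|_\mu\le2M|f_i|_i$. Now apply the induction hypothesis from $\mu$ to $i'$, and use (11). This yields (14) with constant
$$M\cdot2\eta_{h-1}+\eta_{h-1}\cdot2M=\eta_h .$$

*Step 4: the two ends.* We have $|f_0|_0\le n$. The functions $\varphi_{0,j}$ of $y$ are nonnegative, so (3) gives $\log\|Y_j\|\ge|\beta(j)|-\Gamma$. Thus $|1-f_0|_0\le ne^{\Gamma-N}\le\eta_0$. Since $b(n)>b(0)$, the bounds (11), (12) and (14) give
$$|f_n-P_{0,n}1|_n\le2n\eta_{h_*}+M\eta_0\le\tfrac34\varepsilon .$$
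The coefficients of $P_{0,n}1$ in row $n$ sum to $K(x,y)$, and this row has weight $1/(\|X_n\|\|Y_n\|)$. As $|f_n|_n\le2nM$, rounding in the final sum adds less than $\frac14\varepsilon\|X_n\|\|Y_n\|$. So $\hat K$ is $\varepsilon$-accurate.

*Step 5: counting tiles.* By (2), (R1) and (3), $|\alpha(i)-\alpha(i-1)|\le C\Gamma$. So the values of $\beta$ on any two rows of $\mathcal B_{i-1}\cup\mathcal B_i$ differ by $O(N\log n)$. By the second inequality in (3), these rows are $O(WN\log n)$ apart. ∎

### A.5 Proof of Proposition 2.8

Enlarge $\Gamma$ so that $\Gamma\ge\log(n/\varepsilon)$. We construct a clock for $x$. The construction for $y$ is the same.

Let $n_0$ be the power of two in $[\sqrt n,2\sqrt n)$. A *block* is an interval $(i,i+2^hn_0]\subseteq(0,n]$ such that $2^hn_0$ divides $i$. There are $O(\sqrt n)$ blocks. Write $\psi(I)=\varphi_I(\theta)-\varphi_I(0)$. For every block $I$, in order of increasing length, we compute a number $\hat\psi(I)$ within $1$ of $\psi(I)$.

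Let $J=(i_0,i_1]$ be a block or the whole interval $(0,n]$, and suppose that all shorter blocks have been treated. For $i\in J$, split $(i_0,i]$ into $O(\log n)$ blocks shorter than $J$, followed by a remainder of between $1$ and $n_0$ steps. Let $\alpha_J(i)$ be the sum of $\hat\psi$ over these blocks, and set $\alpha_J(i_0)=0$.

By convexity and (2), the remainder satisfies $0\le\psi\le\theta\varphi(1)\le e\theta n_0\Gamma\le2e\Gamma$. So (R1) gives
$$\alpha_J(i)=\psi((i_0,i])+O(\Gamma\log n).$$
By convexity and (R2), for every interval $I$ the four differences $\varphi_I((k+1)\theta)-\varphi_I(k\theta)$, with $k=-2,\dots,1$, lie within $\Gamma$ of one another. Together with (R1) and (R3), this shows that $\alpha_J$ is a $(C\Gamma\log n,W)$-clock both for $x|_J$ and for $e^\theta x|_J$.

If $J$ is a block, apply Proposition 2.7 with accuracy $\frac12$ to the self-kernels of these two series. These self-kernels equal $e^{2\varphi_J(0)}$ and $e^{2\varphi_J(\theta)}$, so taking logarithms gives $\hat\psi(J)$. At the end, $J=(0,n]$ gives a clock for $x$. One more application of Proposition 2.7 computes $K(x,y)$.

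Blocks of equal length are disjoint, so all runs together process $O(n\log n)$ columns. Each clock is constant on $O(\sqrt n)$ consecutive intervals. It can therefore be stored, and scanned once per column to locate the band, within the stated bounds, because $W\ge\sqrt n$. Each tile needs one inner product and $O(N^2\log n)$ further arithmetic operations. Only two columns are held at a time. ∎

### A.6 Proof of Theorem 3.3

In the Orthogonal Vectors problem, we are given two lists of $\nu$ vectors in $\{0,1\}^k$. We must decide whether some vector in the first list is orthogonal to some vector in the second. Take $k$ to be a power of two of order $\log^2\nu$. Under SETH, no randomised algorithm solves this problem in time $O(\nu^{2-c'})$, for any $c'>0$ [14]. By repeating vectors, we may assume that $\nu$ is a large perfect cube.

*Step 1: placing all pairs near the diagonal.* Split each list into groups of size $\nu^{2/3}$. Enumerate the $\nu^{2/3}$ pairs of groups, one group from each list. For each pair, append its first group to a sequence $(A_i)$ and its second group to a sequence $(B_j)$. Both sequences have length $m=\nu^{4/3}$. Every pair of input vectors occurs as $(A_i,B_j)$ with $|i-j|\le\sqrt m$.

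*Step 2: gadgets.* Let $\mathbb R^d$ be the orthogonal sum of a line $\mathbb Re_0$ and $k$ planes. In the $r$-th plane, assign the vector $u_r=\frac12(1,A_{i,r})$ to $A_i$, and the vector $u_r=\frac12(1,-B_{j,r})$ to $B_j$. Put $\xi=m^{-4k}$.

The gadget of a vector is the balanced iterated group commutator of the segments $\xi u_1,\dots,\xi u_k$. That is, we form the gadgets $g$ and $g'$ of the two halves recursively, and then traverse $gg'g^{-1}g'^{-1}$. A gadget has $k^2$ steps. By induction, its signature is $1+\xi^kP$ plus terms of degree greater than $k$, where $P$ is the corresponding Lie bracket.

This bracket is a signed sum of $2^{k-1}$ distinct orderings of $u_1,\dots,u_k$. Since the planes are orthogonal, the brackets $P_i$ of $A_i$ and $P'_j$ of $B_j$ satisfy
$$\langle P_i,P_j'\rangle=2^{k-1}\prod_{r=1}^k\frac{1-A_{i,r}B_{j,r}}4=2^{-k-1}\,\mathbf 1[A_i\perp B_j].$$

The unperturbed series $\bar x$ has three parts:

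1. $m$ steps $e_0$;
2. for $i=1,\dots,m$, the gadget of $A_i$ followed by one step $e_0$;
3. $m$ further steps $e_0$.

Define $\bar y$ in the same way from $(B_j)$. Both series have $n=m(k^2+3)$ steps and trend $\tau=1/(k^2+1)$. The $i$-th gadget is preceded by $s_i=m+i-1$ steps $e_0$.

*Step 3: the kernel.* Fix $\lambda\in[1,e]$ and put $\Omega=e^{6\lambda m}$. Grade the signatures of $\lambda\bar x$ and $\lambda\bar y$ by the number $r$ of letters other than $e_0$. Different grades are orthogonal, and the grades $0<r<k$ vanish. Grade $r$ has norm at most $e^{3\lambda m}(\lambda\xi mk^2)^r\le e^{3\lambda m}(\xi m^2)^r$.

Let $I_0$ be the modified Bessel function, so that $\langle e^{se_0},e^{s'e_0}\rangle=I_0(2\sqrt{ss'})$. Computing the grades $0$ and $k$ explicitly gives
$$K(\lambda\bar x,\lambda\bar y)=I_0(6\lambda m)+(\lambda\xi)^{2k}\sum_{i,j}\langle P_i,P_j'\rangle\,I_0\big(2\lambda\sqrt{s_is_j}\big)\,I_0\big(2\lambda\sqrt{(3m-s_i)(3m-s_j)}\big)+R,$$
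where
$$|R|\le2\Omega(\xi m^2)^{2k+2}=2\Omega\,\xi^{2k}m^{4-4k}.$$

All terms of the double sum are nonnegative, and they all vanish if there is no orthogonal pair. If $s,s'\in[m,2m]$ and $|s-s'|\le\sqrt m$, then $\sqrt{ss'}\ge(s+s')/2-\frac18$. Also, $I_0(z)\ge e^z/(C\sqrt z)$ for $z\ge1$. So if an orthogonal pair exists, the middle term is at least $\Omega\,\xi^{2k}2^{-k}/(Cm)$.

Put $\Theta=\Omega\,\xi^{2k}m^{-2k}$. For large $\nu$, the difference $K(\lambda\bar x,\lambda\bar y)-I_0(6\lambda m)$ is at least $2\Theta$ if an orthogonal pair exists. Otherwise it is at most $\Theta/2$.

*Step 4: noise and running time.* Set $\sigma=\varepsilon=\xi^{3k}$. Sample $\lambda=e^\vartheta$ and the Gaussian noise, and run the assumed algorithm on the resulting series.

With probability at least $0.99$, the perturbations of the steps have total norm $\chi\le C\sigma n\sqrt d$. The unperturbed scaled paths have length at most $3\lambda m+1$. So each signature changes by at most $e^{3\lambda m+1}(e^\chi-1)$ in the norm $\|\cdot\|_1$. The noise and the permitted error together change the value by at most
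$$C\Omega\big(\sigma n\sqrt d+\varepsilon\big)=o(\Theta).$$

Comparing the output with $I_0(6\lambda m)+\Theta$ therefore decides the instance with probability greater than $0.6$, and repetition amplifies this. Sampling the input and computing the threshold to relative accuracy $\varepsilon$ take time $m(\log m)^{O(1)}$.

The quantities $d$, $1/\tau$, $\log(1/\sigma)$ and $\log(1/\varepsilon)$ are all $O(\log^5n)$, and $n=\nu^{4/3+o(1)}$. We may assume $c<\frac12$. Running time $O(n^{3/2-c})$ would then solve Orthogonal Vectors in time $\nu^{2-4c/3+o(1)}$, contradicting SETH. ∎

## B Limitations

The results are asymptotic. We have not optimised the constants or the powers of the logarithms, and we report no experiments.

Accuracy is measured against $\sqrt{K(x,x)K(y,y)}$. We do not claim relative accuracy for off-diagonal entries whose normalised value is below $\varepsilon$.

The guarantees concern scheme (5), which shares its tile recursion with [1, 4] but truncates differently. Propositions 2.7 and 2.8 access the data only through inner products of increments. The probabilistic results, however, are proved for paths in $\mathbb R^d$ and do not cover paths lifted by a nonlinear static kernel.
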